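# Distributed Simulation of Quantum States with Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact distributed simulation of quantum states in the model of Doosti, Sweke, and Wadhwa. Each of $m$ nodes holds one copy of an unknown $d$-dimensional state $\rho$. Without entanglement or interaction, it sends a $q$-dimensional system, $q<d$, and one of $d_c$ classical labels to a central node. We ask the central node to output copies of $\rho$ itself. It may abort, but it may never err.

We show that for states of rank $r$ this is possible if and only if $r<q$. For pure states, the first copy costs $\widetilde\Theta(d/q)$ nodes, but further copies can be much cheaper. As $m\to\infty$, the optimal number of copies per node is $\Theta(\min\{1,d_cq^2/d\})$. With free classical communication it is exactly
$$\frac{1-1/q}{1-1/d},$$
and allowing a vanishing error does not increase it. Thus, in every dimension, one qubit and $O(\log d)$ bits per node suffice to recover more than half of all the copies perfectly. The decoder uses a catalyst obtained from a Hermitian sum-of-squares identity.

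## 1 Introduction

Doosti, Sweke, and Wadhwa [DSW26] introduced a model of quantum inference in which every copy of an unknown state sits at a different node and must be compressed before it reaches the tester. The complexity of state certification in this model is now nearly settled [DSW26, Che26, CDSW26]. The algorithms test the compressed states directly and never undo the compression.

Classically, the compression can be undone. Acharya, Canonne, and Tyagi [ACT20] showed that $O(d/2^{n_c})$ nodes, each sending $n_c\le\log_2 d$ bits about its sample, let a referee produce an exact sample from an unknown distribution on $[d]$. Any centralized algorithm can then be run unchanged. It is remarked in [DSW26] that this protocol does not appear to have a quantum version. We ask whether the task itself is possible:

> *If every copy of an unknown state is compressed separately, can the central node get any copies back? How many?*

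Learning the state and preparing the estimate is never exact, and no single message can be decoded on its own. Any solution must assemble a copy coherently from many messages.

### 1.1 Framework

We use the $(n_c,n_q,R,E)$ model of [DSW26] with $E=0$, and write $d_c=2^{n_c}$ and $q=2^{n_q}$. More generally, we allow any integers $d_c\ge1$ and $2\le q<d$. The nodes act simultaneously. Each applies an instrument to its copy and sends a label in $[d_c]$ together with a $q$-dimensional system. The central node is unrestricted.

**Definition 1.1** (Exact simulation). In a simulation protocol, the central node either aborts or outputs $k\ge1$ registers of dimension $d$. Let $\Lambda$ be the completely positive map describing the non-aborting branch, averaged over all coins, and let $p(\rho)=\operatorname{tr}\Lambda(\rho^{\otimes m})$. The protocol is *exact for rank $r$* if
$$\Lambda(\rho^{\otimes m})=p(\rho)\,\rho^{\otimes k}\qquad\text{for every }\rho\text{ of rank }r.$$
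The *rate* $\mathcal R(d,d_c,q)$ is the supremum of those $\kappa$ for which there are protocols, exact for pure states, with $k=\lfloor\kappa m\rfloor$ and $\min_\psi p(\psi)\to1$ as $m\to\infty$.

All our impossibility results allow public coins.

### 1.2 Our results

Table 1 summarizes the results. The first decides when simulation is possible.

**Theorem 1.2** (Rank threshold). *Let $1\le r\le d$.*

*(a) If $r\ge q$, every protocol that is exact for rank $r$ aborts with probability one, for all $m$ and $d_c$.*

*(b) If $r<q$ and $0<\lambda\le1/r$, there is a public-coin protocol with $d_c=2$ and $\operatorname{poly}(d/\lambda)$ nodes that is exact for rank $r$. It has $p(\rho)\ge3/4$ for every rank-$r$ state whose nonzero eigenvalues are at least $\lambda$. For $r=1$, no coins are needed.*

*(c) A protocol that is exact for rank $r$ aborts with probability one on every state of smaller rank. In particular, $\Omega(1/\lambda)$ nodes are necessary in (b) when $r\ge2$.*

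For pure states we determine the cost, starting with one copy.

**Theorem 1.3** (The first copy). *With public coins and $O(\log d)$ classical bits per node, $(d/q)\operatorname{polylog}d$ nodes suffice to output one exact copy of any pure state with probability $3/4$. For any $d_c$, an exact protocol that does not always abort needs $m\ge(d-1)/(q-1)$.*

This resembles the classical bound, and suggests a rate of about $q/d$. Our main theorem shows that the rate is much larger.

**Theorem 1.4** (Optimal rate). *We have*
$$\sup_{d_c}\mathcal R(d,d_c,q)=R^*\triangleq\frac{1-1/q}{1-1/d}.$$
*Rate $R^*-\epsilon$ is achievable with $O(\log(d/\epsilon))$ classical bits per node and no shared randomness. No rate above $R^*$ is achievable, even if the output need only have fidelity $1-o(1)$ with $\psi^{\otimes k}$.*

Consequently, at fixed $d$, any procedure that consumes $k\to\infty$ copies of a pure state can be run with fewer than $2k$ one-qubit nodes. This includes procedures with quantum output. Finally, we limit the classical communication too.

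**Theorem 1.5** (Limited classical communication). *If $d_cq\ge3$, then $\mathcal R(d,d_c,q)=\Theta(\min\{1,d_cq^2/d\})$, with absolute implied constants.*

The case $d_c=1$ is the setting of [DSW26]. There, a constant rate is possible if and only if each node sends half of its qubits, up to an additive constant.

| | Distributions, $2\le d_c\le d$ [ACT20] | Quantum states |
|---|---|---|
| Possible for | all distributions | rank $r<q$ only |
| Nodes for one output | $O(d/d_c)$ | $\widetilde\Theta(d/q)$, with $O(\log d)$ bits |
| Outputs per node | $\Omega(d_c/d)$ | $\Theta(\min\{1,d_cq^2/d\})$, and $R^*$ for unlimited $d_c$ |

*Table 1: Exact simulation. The last two quantum entries concern pure states.*

### 1.3 Technical overview

#### 1.3.1 Upper bounds

Suppose the messages form a pure state. Given the labels, it is proportional to $u(\psi)$ for a polynomial map $u$. An exact decoder is then a contraction taking $u(\psi)$ to $f(\psi)\psi^{\otimes k}$ for a polynomial $f$. For one copy we construct the decoder explicitly, by merging overlapping pieces of $\psi$ along a tree.

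For many copies, the central node first finds an estimate $\psi_0$ of $\psi$. It needs a decoder that is exact everywhere, but likely to succeed only near $\psi_0$. This requires $|f|\le|u|$ on the whole sphere, with near equality at $\psi_0$.

The difficulty is that $f$ must vanish wherever any one message does, while each degree spent on $f$ costs one output copy. We therefore build $N^2$ types of message from only $2N$ random ingredients. A product of $N$ polynomials then vanishes on all $N^2$ zero sets, at negligible cost.

The pointwise inequality does not by itself give a contraction. We show that it does once the central node holds a suitable catalyst state, which is never destroyed when $\psi=\psi_0$.

#### 1.3.2 Lower bounds

Every Kraus operator of an exact protocol must preserve the support of $\rho$. This gives the rank threshold and the one-copy bound. For the rates, we perturb $\psi$. Only the part of the perturbation that leaves the support of the messages can move a pure output, and we bound its size.

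### 1.4 Prior work

**Distributed inference.** Definition 1.1 is the quantum analogue of the definition in [ACT20]. Chen [Che26] and Chen, Doosti, Sweke, and Wadhwa [CDSW26] strengthen the certification bounds of [DSW26]. The private-coin algorithm of [CDSW26] derandomizes the compression and does not simulate the state. We know of no earlier protocol or bound for exact quantum simulation in this model.

**Quantum compression.** Identical copies can be compressed very efficiently by one encoder that holds all of them [YCE16, YBCH18]. Harrow, Montanaro, and Short [HMS15] prove limits on reducing the dimension of a single copy. Distributed source coding [ADHW06] concerns known sources, with each sender holding a long block. Generic pure states are determined by their marginals on just over half of the parties [JL05]; Theorem 1.5 has a similar threshold, for physical reconstruction. State restoration [FGH+10] rebuilds a state from a subsystem, but uses an oracle that recognizes the state.

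**Techniques.** Our support arguments are in the spirit of no-go theorems for purification [FL20, Mar20]. The perturbative bounds are related to the use of the quantum geometric tensor in state conversion [YMST24]. Catalysis originates in [JP99], and Gram-matrix criteria for state conversion appear in [CJW04]. The positivity theorem we use is due to Quillen [Qui68] and to Catlin and D'Angelo [DAn97]; see [MNR19] for other connections to quantum information. The path reversal in Section 3.2 is the one behind the Markov chain tree theorem, and a related classical problem is perfect sampling from pairwise comparisons [FKT22].

### 1.5 Discussion

Theorems 1.4 and 1.5 take $m\to\infty$ at fixed $d$. Their proofs use compactness, so they bound neither the required $m$ nor the decoder's running time. Theorem 1.3 shows that $m=\Omega(d/q)$ is necessary, and it would be interesting to know whether $\operatorname{poly}(d)$ nodes already give a constant rate. We also leave open the optimal rate for ranks $2\le r<q$, and the effect of feedback from the central node.

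**Organization.** Section 2 collects preliminaries. Sections 3 and 4 give the protocols for one copy and for many copies. Section 5 proves all the lower bounds.

## 2 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for Schatten norms. Logarithms are natural unless marked. A *copy* of a nonzero vector $y$ is a register in the pure state $y/|y|$. A *form* is a homogeneous polynomial on $\mathbb C^d$, and a *polynomial map* is a vector of forms of a common degree. The *sphere* is the unit sphere of $\mathbb C^d$.

A *Gaussian matrix* has i.i.d. standard complex Gaussian entries. We use three standard facts about them.

- For an $r\times r$ Gaussian matrix, $r\sigma_{\min}^2$ is exponential with mean one [Ede88].
- With probability at least $0.9$, a $4d\times d$ Gaussian matrix has squared operator norm below $C_1d$, where $C_1$ is an absolute constant.
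- With probability at least $0.9$, all singular values of a $4s\times2s$ Gaussian matrix are $\Theta(\sqrt s)$. Likewise, those of a $2\times2$ Gaussian matrix are $\Theta(1)$.

**Lemma 2.1.** *If polynomial maps $u,v$ satisfy $|u|=|v|$ on $\mathbb C^d$, then $v=Wu$ for a partial isometry $W$.*

*Proof.* Comparing coefficients gives $\langle u(\phi),u(\psi)\rangle=\langle v(\phi),v(\psi)\rangle$ for all $\phi,\psi$. ∎

**Lemma 2.2** (Catlin–D'Angelo; [DAn97, Theorem 1]). *Let $Q$ be a Hermitian matrix of polynomials in $\psi,\bar\psi$ that is invariant under $\psi\mapsto e^{i\theta}\psi$ and positive definite on the sphere. Then $Q=G^\dagger G$ on the sphere, for some matrix $G$ of forms of a common degree.*

The cited theorem is stated for bihomogeneous $Q$. The version above follows by multiplying terms by powers of $|\psi|^2$.

**Lemma 2.3** (Extracting the support). *For all $n$ and $s\le q$, there is a measurement with the following property. Let $\sigma$ be a state on $\mathbb C^q$ of rank at most $s$, with $s$-th largest eigenvalue $\sigma_s$. On input $\sigma^{\otimes n}$, the measurement returns a random number $t$ of exact copies of the vector spanning $\wedge^s\operatorname{supp}\sigma$, and $\mathbb E(t/n-\sigma_s)^2\le q/n$. If $\sigma_s=0$, then $t=0$.*

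*Proof.* Perform weak Schur sampling to get a Young diagram $\mu$, and set $t=\mu_s$. The variance bound follows from $\mathbb E|\mu/n-\operatorname{spec}\sigma|^2\le q/n$ [OW16].

Consider the antisymmetrizers of $t$ disjoint blocks of $s$ registers. Their product is a factor of a column antisymmetrizer of shape $\mu$, so it is a nonzero projector on the Specht module. Reset the Specht register to a vector in its range. The projector onto $(\operatorname{supp}\sigma)^{\otimes n}$ acts trivially on that register, so the state stays in this subspace. Each block now lies in the one-dimensional space $\wedge^s\operatorname{supp}\sigma$. ∎

## 3 Single-copy upper bounds

Both protocols need a projection of many messages that would succeed with exponentially small probability if applied directly. The following lemma performs it using a few copies of each message.

**Lemma 3.1.** *Let $\mathcal F$ be a family of subsets of a finite set $E$, and let $D,\Gamma$ be positive integers. Suppose the central node holds, for each $e\in E$, $D$ copies of an unknown vector $\alpha_e\oplus\beta_e$ with $\beta_e\ne0$. There is a measurement that either aborts or returns an exact copy of*
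$$\xi=\bigoplus_{\chi\in\mathcal F}\Big(\bigotimes_{e\in\chi}\alpha_e\otimes\bigotimes_{e\notin\chi}\beta_e\Big).$$
*With $t_e=|\alpha_e|^2/|\beta_e|^2$, its success probability is*
$$\frac{\sum_{\chi\in\mathcal F}\prod_{e\in\chi}t_e}{\Gamma|\mathcal F|}\cdot\Pr[n\text{ is admissible}].$$
*Here the $n_e\sim\operatorname{Bin}(D,t_e/(1+t_e))$ are independent. We call $n$ admissible if every $n_e<D$ and $\prod_{e\in\chi}\frac{D-n_e}{n_e+1}\ge1/\Gamma$ for every $\chi\in\mathcal F$.*

We prove the lemma in Section 3.3.

### 3.1 Proof of Theorem 1.2(b)

The nodes apply a common Haar-random unitary, which the central node undoes at the end. Write the rotated state as $\rho=X\sigma X^\dagger$, where $X$ is a $d\times r$ isometry. Let $J=[r]$. Almost surely the top block $X_J$ is invertible, and then
$$\rho=\binom{I}{Z}\rho_J\binom{I}{Z}^\dagger,\qquad Z=X_{J^c}X_J^{-1},\tag{3.1}$$
where $\rho_J$ is the $J\times J$ block of $\rho$.

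Write $X=G(G^\dagger G)^{-1/2}$ with $G$ Gaussian, so that $\sigma_{\min}(X_J)\ge\sigma_{\min}(G_J)/\|G\|_2$. With probability at least $0.9$, therefore, $\sigma_{\min}(X_J)^2\ge\mu\triangleq1/(400d^3)$. In that case $\|Z\|_\infty^2\le1/\mu$, and $\sigma\succeq\lambda I$ implies $\rho_J\succeq\lambda\mu I$. We assume these bounds when estimating probabilities. Exactness does not depend on them.

For each $j>r$, a group of nodes measures the projector onto the coordinates $J\cup\{j\}$. Each node reports the outcome and, on success, forwards the resulting $(r+1)$-dimensional state. Success has probability at least $\lambda\mu$. The forwarded state has rank $r$, and by interlacing its $r$-th eigenvalue is at least $\lambda\mu$. The central node takes three steps.

1. It applies Lemma 2.3 with $s=r$ to each group. Let $Z_j$ be row $j$ of $Z$. The maximal minors of $\binom{I}{Z_j}$ are $1$ and the entries of $Z_j$, up to fixed signs. This yields copies of $Z_j\oplus1$, each at expected cost $\operatorname{poly}(d/\lambda)$.

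2. It applies Lemma 3.1, with $\mathcal F$ consisting of the empty set and the singletons, and with $D=\Gamma=\lceil(1+1/\mu)\log(2d)\rceil$. Admissibility requires only that all $n_j<D$, and $\Pr[n_j=D]\le1/(2d)$. It obtains a copy of $1\oplus\operatorname{vec}Z$ with probability at least $1/(2dD)$.

3. It projects one more message onto $J$ to obtain $\rho_J/\operatorname{tr}\rho_J$. The linear map $W:(c\oplus\operatorname{vec}Z)\otimes y\mapsto(cy,Zy)$ has norm $\sqrt r$, so $W/\sqrt r$ is a valid Kraus operator. By (3.1), it outputs exactly $\rho$, with probability at least $1/(r(1+r/\mu))$.

Repeating $\operatorname{poly}(d/\lambda)$ times gives $p(\rho)\ge3/4$.

For $r=1$, omit the rotation and try each $J=\{i\}$ on separate nodes. Some $i$ has $|\psi_i|^2\ge1/d$. An attempt with $\psi_i=0$ always aborts, at the latest in step 3. ∎

### 3.2 Proof of the upper bound in Theorem 1.3

Let $b=\max\{\lfloor q/2\rfloor,\lceil C\log d\rceil\}$ and $B=\max\{2,\lceil d/b\rceil\}$, for a large constant $C$. Embed $\psi$ in $\mathbb C^{Bb}$, apply a common Haar-random unitary, and split the result into blocks $\psi_1\oplus\dots\oplus\psi_B$ of dimension $b$. By $\chi^2$ concentration, with probability $0.99$ all the weights $x_v=|\psi_v|^2$ lie in $[1/(2B),2/B]$. Assume this holds.

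Arrange the blocks in a balanced binary tree with root $1$, and let $\Pi_v$ project onto block $v$. Each node applies the Kraus operators $(\Pi_v+\Pi_{v'})/\sqrt3$, one for each edge $vv'$, completed by an abort outcome. Each edge occurs with probability at least $1/(3B)$ and leaves a copy of $\psi_v\oplus\psi_{v'}$.

If $2b\le q$, the node sends this state and the name of the edge. Otherwise $b=O(\log d)$, and the coin-free protocol of Theorem 1.2(b) in dimension $2b$ has $\operatorname{polylog}d$ participants. The node then plays the role of a uniformly random participant, and announces both the edge and the role. In either case, by Chernoff bounds, $B\operatorname{polylog}d$ nodes give the central node $D=\lceil C\log^3d\rceil$ exact copies for every edge, with probability $0.99$.

Apply Lemma 3.1 with $\alpha_e$ the child's block, $\beta_e$ the parent's block, and $\Gamma=8$. Let $\mathcal F$ consist of the $B$ paths starting at the root, including the empty path. Changing the empty path to the path ending at $v$ replaces one tensor factor $\psi_1$ by $\psi_v$, and preserves the multiset of the other factors. After reordering registers, therefore, $\xi=\psi\otimes y$ for some vector $y$.

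It remains to bound the success probability. All $t_e$ lie in $[1/4,4]$. By Hoeffding's inequality, with probability at least $1/2$, every edge satisfies
$$\frac{D-n_e}{n_e+1}\ge\frac1{t_e}\Big(1-\frac1{2\log_2d}\Big).$$
The path to $v$ has at most $\log_2d$ edges, and the product of the $t_e$ along it is $x_v/x_1\le4$. Hence $n$ is admissible. Also $\sum_\chi\prod_{e\in\chi}t_e=1/x_1\ge B/2$. The success probability is at least $1/32$, and a constant number of repetitions completes the proof. ∎

### 3.3 Proof of Lemma 3.1

Normalize each $\alpha_e\oplus\beta_e$. By Lemma 2.1 and the binomial theorem, an isometry takes the input to $\bigoplus_n\sqrt{c(n)}\,y_n$, where
$$c(n)=\prod_e\binom D{n_e},\qquad y_n=\bigotimes_e\alpha_e^{\otimes n_e}\otimes\beta_e^{\otimes(D-n_e)}.$$
Identify each $\chi$ with its indicator vector. For admissible $n$, let $L_n$ keep the summands indexed by $n+\chi$ for $\chi\in\mathcal F$, multiplying them by
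$$\sqrt{\frac{c(n)}{\Gamma|\mathcal F|\,c(n+\chi)}}\le|\mathcal F|^{-1/2}.$$
Each summand is used by at most $|\mathcal F|$ operators, so $\sum_nL_n^\dagger L_n\preceq I$. After reordering registers, the output of $L_n$ is
$$\sqrt{\frac{c(n)}{\Gamma|\mathcal F|}}\;\xi\otimes\bigotimes_e\alpha_e^{\otimes n_e}\otimes\beta_e^{\otimes(D-1-n_e)}.$$
Its squared norm is $c(n)|y_n|^2\sum_\chi\prod_{e\in\chi}t_e/(\Gamma|\mathcal F|)$, and $c(n)|y_n|^2$ is the binomial probability of $n$. ∎

## 4 Many-copy upper bounds

We derive both achievable rates from one proposition. Let $T=(\omega,\omega')$ be a Gaussian matrix with $d$ columns, whose rows are split into two groups. Let $\Omega$ be an open set of such matrices that has full measure and is invariant under right multiplication by unitaries.

**Definition 4.1.** An *ensemble of degree $s$* assigns to each $T\in\Omega$ a polynomial map $u_T$ and forms $\ell_\omega,\ell'_{\omega'}$, all of degree $s$, and a weight $w_\psi(T)\ge0$ for each pure state $\psi$. These depend continuously on their arguments and satisfy the following.

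1. The numbers $w_\psi(T)$, $\ell_\omega(\psi)$, $\ell'_{\omega'}(\psi)$ and $\langle u_T(\phi),u_T(\psi)\rangle$ are unchanged by $(T,\psi,\phi)\mapsto(TW^\dagger,W\psi,W\phi)$ for unitary $W$.
2. Both $\ell_\omega$ and $\ell'_{\omega'}$ are components of $u_T$ along unit vectors. At any fixed $\psi\ne0$, both are almost surely nonzero.
3. The function $w_\psi$ has compact support in $\{T\in\Omega:\ell_\omega(\psi)\ne0\}$.

The ensemble has *growth* $\kappa$ if, for all unit $\psi_0$ and all $z\perp\psi_0$,
$$\mathbb E\left[w_{\psi_0}(T)\log\frac{|u_T(\psi_0+z)|^2}{|u_T(\psi_0)|^2}\right]\ge\kappa\log(1+|z|^2).\tag{4.1}$$

By property 1, the logarithm on the left may be replaced by its average over $z\mapsto e^{i\theta}z$. We call this average $\Theta_T(z)$. It is nonnegative by subharmonicity.

Draw i.i.d. sequences $(\omega_i)$ and $(\omega'_j)$. Fix a realization in which all pairs lie in $\Omega$ and both empirical measures converge weakly to their Gaussian laws. Let $\mathcal T_N=\{(\omega_i,\omega'_j):i,j\le N\}$.

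We call the ensemble *available* if, for every large $N$, some coin-free protocol does the following. For each $T\in\mathcal T_N$, it gives the central node a random number of exact copies of $u_T(\psi)$. As $m\to\infty$, this number is at least $m\,w_\psi(T)/N^2-o(m)$ with probability $1-o(1)$, uniformly in $\psi$.

**Proposition 4.2.** *If $d_cq\ge3$ and an ensemble of growth $\kappa$ is available, then every rate below $\kappa$ is achievable without shared randomness.*

We first deduce the two theorems, and then prove the proposition.

### 4.1 Achievability in Theorem 1.4

Let $\omega$ have one row and $\omega'$ have $q-1$ rows, and let $\Omega$ consist of the matrices of rank $q$. Let $P_T$ project onto the range of $T^\dagger$. Set
$$u_T(\psi)=P_T\psi,\qquad w_\psi(T)=(1-\epsilon)^2\,\tfrac dq\,|P_T\psi|^2\,\chi_\psi(T).$$
Let $\ell_\omega$ and $\ell'_{\omega'}$ be the normalized first rows of $\omega$ and $\omega'$. The cutoff $\chi\in[0,1]$ is a continuous function of $|\omega\psi|$ and the singular values of $T$. We choose it to ensure property 3 and $\mathbb E[1-\chi]\le\epsilon q/d$.

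**Availability.** Let $L=\lceil4d^2/\epsilon^3\rceil$, and assign the lists $(T_1,\dots,T_L)\in\mathcal T_N^L$ to the nodes cyclically. Call a list *valid* if $\|\frac d{qL}\sum_iP_{T_i}\|_\infty\le1+\epsilon$. A node with a valid list applies the Kraus operators $\sqrt{(1-\epsilon)d/(qL)}\,P_{T_i}$, completed by an abort outcome. It sends $i$ and the resulting $q$-dimensional state. Other nodes abort. This uses $L+1$ labels, or $O(\log(d/\epsilon))$ bits.

For independent Haar-random projectors,
$$\mathbb E\Big\|\frac d{qL}\sum_{i\ge2}\Big(P_{T_i}-\frac qdI\Big)\Big\|_2^2\le\frac{d^2}{qL}.$$
The norm inside is thus below $\epsilon/2$ with probability at least $1-\epsilon/2$. In that case the list is valid whatever $T_1$ is. By weak convergence, for large $N$, at least a $1-\epsilon$ fraction of the lists with a given $T$ in a given position are valid. Type $T$ therefore arrives with frequency at least $(1-\epsilon)^2\frac dq|P_T\psi|^2/N^2$, as required.

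**Growth.** Let $P=P_T$ and let $\psi$ be a unit vector. The operator $H=\mathbb E[\frac dqP\log|P\psi|^2]$ commutes with the stabilizer of $\psi$. It therefore has an eigenvalue $\alpha$ on $\psi$ and an eigenvalue $\beta$ on $\psi^\perp$. Since $|P\psi|^2\sim\operatorname{Beta}(q,d-q)$,
$$\alpha=-\sum_{j=q+1}^d\frac1j,\qquad\operatorname{tr}H=-d\sum_{j=q}^{d-1}\frac1j.$$
Thus $(d-1)(\alpha-\beta)=d\alpha-\operatorname{tr}H=d/q-1$, which says that $\alpha-\beta=1-R^*$.

Take $\psi\propto\psi_0+z$, put $t=|z|^2$, and evaluate $\langle\psi_0,H\psi_0\rangle-\alpha$. This gives
$$\mathbb E\left[\frac dq|P\psi_0|^2\,\Theta_T(z)\right]=\log(1+t)-(1-R^*)\frac t{1+t}\ge R^*\log(1+t).$$
By Jensen's and Bernoulli's inequalities,
$$\Theta_T(z)\le\log\Big(1+\frac t{|P\psi_0|^2}\Big)\le\frac{\log(1+t)}{|P\psi_0|^2}.$$
So the cutoff costs at most $\epsilon\log(1+t)$, and the growth is at least $(1-\epsilon)^2(R^*-\epsilon)$. Apply Proposition 4.2 and rescale $\epsilon$. ∎

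### 4.2 Achievability in Theorem 1.5

Reserve one label as an abort symbol, or one dimension if $d_c=1$. Let $q_1\ge2$ be the remaining dimension. If $q_1<4$, set $s=1$ and $q'=2$. Otherwise set $s=\min\{\lfloor q_1/4\rfloor,\lfloor\sqrt d\rfloor\}$ and $q'=4s$. Let $L$ be the smaller of $\lfloor d/s^2\rfloor$ and the number of remaining labels. Then $Lq's\le4d$ and $Ls^2=\Omega(\min\{d,d_cq^2\})$.

Let $T$ have $q's$ rows, and reshape $T\psi$ into a $q'\times s$ matrix $X_T(\psi)$. Let $\omega$ be the part of $T$ that determines its first $s$ rows. Take $u_T(\psi)$ to be the vector of all $s\times s$ minors of $X_T(\psi)$, so that $|u_T|^2=\det X_T^\dagger X_T$. Let $\ell_\omega$ and $\ell'_{\omega'}$ be the minors on the first and second groups of $s$ rows. Set
$$w_\psi(T)=\frac{L\,\sigma_{\min}(X_T(\psi))^2}{4C_1d}\,\chi_\psi(T).$$
The cutoff $\chi\in[0,1]$ is a continuous function of $\|T\|_\infty$ and $|\ell_\omega(\psi)|$. It ensures property 3, vanishes unless $\|T\|_\infty^2\le C_1d$, and equals one with probability at least $0.8$.

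**Availability.** Assign lists of length $L$ cyclically, as before. A list is valid if its stacked matrix has squared operator norm at most $2C_1d$. A node with a valid list applies this matrix, divided by $\sqrt{2C_1d}$, as a Kraus operator. It measures the list index, discards the factor $\mathbb C^s$, and sends the index and the factor $\mathbb C^{q'}$.

Suppose $\|T\|_\infty^2\le C_1d$ and $N$ is large. Then at least half the lists with $T$ in a given position are valid. With $X=X_T(\psi)$, the state $XX^\dagger/\|X\|_2^2$ therefore arrives with frequency at least $L\|X\|_2^2/(4C_1dN^2)$. Lemma 2.3 converts these states into the required number of copies of $u_T(\psi)$.

**Growth.** Fix $z\ne0$ and let $t=|z|^2$. The matrices $X_0=X_T(\psi_0)$ and $X_1=X_T(z/|z|)$ are independent Gaussians. With probability at least $0.7$, the cutoff equals one and the singular values of $[X_0\ X_1]$ lie in an interval $[a,b]$ with $a,b=\Theta(\sqrt s)$. On this event $w_{\psi_0}(T)=\Omega(Ls/d)$. Let $\mu=a^2/b^2$.

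In an orthonormal basis adapted to the range of $X_0$,
$$X_0+\zeta X_1=\binom{A+\zeta B}{\zeta C}.$$
Here $\sigma_{\min}(C)\ge a$, and $\|A+\zeta B\|_\infty^2\le b^2(1+t)$ when $|\zeta|^2=t$. Hence the Gram determinant of $X_0+\zeta X_1$ is at least
$$|\det(A+\zeta B)|^2\Big(1+\frac{\mu t}{1+t}\Big)^s.$$
It is also at least $(a^2(1+t))^s$. Using subharmonicity of $\log|\det(A+\zeta B)|$ for the first bound, we obtain
$$\Theta_T(z)\ge s\max\Big\{\log\Big(1+\frac{\mu t}{1+t}\Big),\ \log\big(\mu(1+t)\big)\Big\}\ge s\min\{\mu^3,\tfrac12\}\log(1+t).$$
The last step separates the cases $1+t\le\mu^{-2}$ and $1+t>\mu^{-2}$. Since $\Theta_T\ge0$ always, the growth is $\Omega(Ls^2/d)$. Apply Proposition 4.2. ∎

### 4.3 Proof of Proposition 4.2

Given a unit vector $\psi_0$, write $\psi=(x,z)$, where $x=\langle\psi_0,\psi\rangle$ and $z\perp\psi_0$.

**Definition 4.3.** Let $u$ be a polynomial map with $|u(\psi_0)|=1$, and let $a(\psi)=\langle u(\psi_0),u(\psi)\rangle$. A *$k$-certificate for $u$ at $\psi_0$* is a form $f$ of degree $\deg u-k$ such that:

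- (i) $|f|\le|u|$ on the sphere.
- (ii) $f(1,z)-a(1,z)=O(|z|^3)$ as $z\to0$.
- (iii) $fD=Cu$, where $D$ is a vector of forms with no zero on the sphere, and $C$ is a polynomial matrix that vanishes at every zero of $u$ on the sphere.

**Lemma 4.4** (Certificates exist). *Consider an ensemble of growth $\kappa$, and let $0<\kappa'<\kappa$. For every large $N$, the following holds for all $\psi_0$. There are an arbitrarily large integer $n$, and integers $k\ge\kappa'n$ and $0\le n_T\le n\,w_{\psi_0}(T)/N^2$, such that*
$$u=\bigotimes_{T\in\mathcal T_N:\ n_T>0}\big(u_T/|u_T(\psi_0)|\big)^{\otimes n_T}$$
*has a $k$-certificate at $\psi_0$.*

**Lemma 4.5** (Catalytic decoding). *Suppose $u$ has a $k$-certificate at $\psi_0$, and let $0<\tau<1$. There are an integer $M$, a polynomial map $\zeta$ with no zero on the sphere, and a three-outcome measurement with the following property. For every $\psi$, on a copy of $\zeta(\psi)\otimes(\psi\otimes u(\psi))^{\otimes M}$,*

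- *the first outcome leaves exactly $\zeta(\psi)\otimes\psi^{\otimes(k+1)M}$;*
- *the second outcome leaves exactly $\zeta(\psi)$.*

*At $\psi=\psi_0$, the three outcomes have probabilities $1-\tau$, $\tau$ and $0$.*

We prove these lemmas in Sections 4.4 and 4.5.

*Proof of Proposition 4.2.* Fix $\epsilon>0$, $\kappa'<\kappa$, and a large $N$. Let $\epsilon m$ nodes run the coin-free protocol of Theorem 1.2(b), whose message is a qubit or an abort symbol. With probability $1-o(1)$, this produces at least $2cm$ exact copies, for some $c=c(\epsilon,d)>0$. Half are used for tomography, and half form a reserve. The remaining nodes supply the vectors $u_T(\psi)$.

For each $\psi_0$, apply Lemma 4.4 with $n\ge2/c$, and then Lemma 4.5 with $\tau=\epsilon$. The catalyst $\zeta(\psi)$ is a nowhere vanishing linear image of a tensor power of $\psi$. It can thus be prepared exactly from a bounded expected number of copies. By continuity, $\psi_0$ has an open neighborhood on which:

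- $w_\psi(T)\ge(1-\epsilon)w_{\psi_0}(T)$ for all $T\in\mathcal T_N$;
- the first outcome has probability at least $1-2\epsilon$;
- the probability of the third outcome, times the expected cost of a catalyst, is at most $1/2$.

Choose a finite subcover. By tomography and the Lebesgue number lemma, the central node selects a neighborhood containing $\psi$ with probability $1-o(1)$. It runs the associated measurement $\lfloor(1-3\epsilon)m/(nM)\rfloor$ times, preparing a new catalyst after each occurrence of the third outcome. It aborts if it runs out of any resource.

Availability provides enough copies of each $u_T(\psi)$. The expected use of the reserve is at most $(M+\frac12)m/(nM)+O(1)\le\frac34cm+O(1)$. Given $\psi$, the rounds are independent and their costs have bounded variance. So, with probability $1-o(1)$ uniformly in $\psi$, the protocol produces at least $(1-6\epsilon)\kappa'm$ copies.

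Every step is exact for every $\psi$, even when tomography selects the wrong neighborhood. ∎

### 4.4 Proof of Lemma 4.4

Write $\mathbb E_N$ for the average over $\mathcal T_N$. If $\varphi(T,y)$ is bounded and continuous and $y$ ranges over a compact set, then $\mathbb E_N\varphi\to\mathbb E\varphi$ uniformly in $y$. We may include a unitary rotation in $y$. By property 1, all $o(1)$ terms below, which refer to $N\to\infty$, are therefore uniform in $\psi_0$.

**The construction.** We may assume that $\kappa$ and $\kappa'$ are rational. Set $\delta=(\kappa-\kappa')/4$, $w=w_{\psi_0}$, and $\bar w(\omega)=\max_{\omega'}w(\omega,\omega')$. Let
$$a_T(z)=\frac{\langle u_T(\psi_0),u_T(1,z)\rangle}{|u_T(\psi_0)|^2}.$$
By compactness, there are $\eta>0$ and $C_0\ge1$ such that the following hold on the support of $w$:

- For $|z|\le2\eta$, both $a_T(z)$ and $\ell_\omega(1,z)/\ell_\omega(\psi_0)$ are within $1/2$ of $1$.
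- On the sphere $|\ell_\omega|\le C_0$, and $|\ell_\omega(\psi_0)|\ge1/C_0$.

On $\mathcal T_N$, round $w$ and $\bar w$ down to multiples of $1/N$. This preserves $w\le\bar w$ and does not affect the limits below. Put $W=s\,\mathbb E_Nw$ and $\bar W=s\,\mathbb E_N\bar w$. Choose a rational $\gamma>0$, independent of $N$, such that
$$\gamma\bar W\le\delta,\qquad4\gamma\bar W\log C_0\le\tfrac\delta2\log(1+\eta^2).\tag{4.2}$$
By properties 1 and 2, we can then choose $\theta\in(0,1)$ so that, for large $N$ and every unit $\psi$,
$$\#\{j\le N:|\ell'_{\omega'_j}(\psi)|<\theta\}\le\gamma N/2.\tag{4.3}$$

For a sufficiently divisible $n$, set $n_T=nw(T)/N^2$ and $k=\kappa'n$. Define
$$h=\prod_{i\le N}\Big(\frac{\ell_{\omega_i}}{\ell_{\omega_i}(\psi_0)}\Big)^{\gamma n\bar w(\omega_i)/N},\qquad f=x^{\beta n}\,g^{\delta n}\,h,\qquad\beta=W-\kappa'-2\delta-\gamma\bar W.$$
Factors with exponent zero are omitted, and $g$ is a quadratic form chosen below.

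By (4.2), $\beta\ge W-\kappa+\delta$. Letting $|z|\to\infty$ in (4.1) gives $s\,\mathbb Ew\ge\kappa$, so $\beta>0$ for large $N$. Also $\deg u=nW$ and $\deg f=nW-k$, as required.

**Condition (ii).** On $|z|\le2\eta$, consider the holomorphic function
$$E_N(z)=\frac1n\log\frac{a(1,z)}{h(1,z)}=\mathbb E_N[w\log a_T(z)]-\gamma\,\mathbb E_N\Big[\bar w\log\frac{\ell_\omega(1,z)}{\ell_\omega(\psi_0)}\Big].$$
Each of the two averages converges to a holomorphic function that vanishes at $0$ and is invariant under $z\mapsto e^{i\vartheta}z$. Both limits are therefore zero, and $E_N=o(1)$ uniformly.

Let $g(1,z)$ be the degree-two Taylor polynomial of $\exp(E_N/\delta)$. By Cauchy's estimates, $g=x^2+o(1)$ on the sphere, and
$$\frac1n\log\frac{f(1,z)}{a(1,z)}=\delta\log g(1,z)-E_N(z)=o(1)\,|z|^3\qquad(|z|\le\eta).\tag{4.4}$$
This proves (ii).

**Condition (i) near $\psi_0$.** Let $t_T(z)$ be the part of $u_T(1,z)/(a_T(z)|u_T(\psi_0)|)$ orthogonal to $u_T(\psi_0)$. It is holomorphic and vanishes at $0$. Hence $|z|^{-2}\log(1+|t_T(z)|^2)$ is continuous in $(T,|z|,z/|z|)$, including at $|z|=0$. By (4.1) and $\mathbb E[w\log a_T]=0$, for $|z|\le\eta$ we have
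$$\frac1n\log\frac{|u(1,z)|^2}{|a(1,z)|^2}=\mathbb E_N\big[w\log(1+|t_T(z)|^2)\big]\ge\kappa\log(1+|z|^2)-o(1)|z|^2.$$
Together with (4.4), this gives $|u(1,z)|^2\ge|f(1,z)|^2(1+|z|^2)^k$. By homogeneity, (i) holds whenever $|x|^2\ge1/(1+\eta^2)$.

**Condition (i) elsewhere.** Let $\psi$ be a unit vector with $b\triangleq-\log|x|^2\ge\log(1+\eta^2)$. We may assume $f(\psi)\ne0$.

By property 2, $|u_T|\ge\max\{|\ell_\omega|,|\ell'_{\omega'}|\}$. So if $|u_T(\psi)|<\theta$, then $\omega'$ is among those counted in (4.3), and $\theta/|u_T(\psi)|\le C_0/|\ell_\omega(\psi)|$. Summing first over $\omega'$, we get
$$\mathbb E_N\big[w\log|u_T(\psi)|^2\big]\ge\mathbb E_N\big[w\log\max\{|u_T(\psi)|,\theta\}^2\big]-\gamma\,\mathbb E_N\Big[\bar w\log\frac{C_0^2}{|\ell_\omega(\psi)|^2}\Big].$$
The first term on the right converges uniformly in $\psi$, to a limit that is at least $\mathbb E[w\log|u_T(\psi)|^2]$. The second term, with its sign, is at least $\frac1n\log|h(\psi)|^2-4\gamma\bar W\log C_0$.

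In homogeneous form, (4.1) reads
$$\mathbb E\Big[w\log\frac{|u_T(\psi)|^2}{|u_T(\psi_0)|^2}\Big]\ge-(s\,\mathbb Ew-\kappa)\,b.$$
Combining these bounds with (4.2), and using that $b$ is bounded below, gives
$$\frac1n\log\frac{|u(\psi)|^2}{|h(\psi)|^2}\ge-\Big(W-\kappa+\frac\delta2+o(1)\Big)b.$$
On the other hand, $|g|\le1+o(1)$, so
$$\frac1n\log\frac{|f(\psi)|^2}{|h(\psi)|^2}\le-\big(W-\kappa+\delta-o(1)\big)b.$$
This proves (i) for large $N$.

**Condition (iii).** Since $n$ is sufficiently divisible, $h=h_1^2$ for a form $h_1$. Every zero of $u$ is a zero of some $u_T$ with $n_T>0$, hence of $\ell_\omega$, and hence of $h_1$.

For a unit vector $\phi$, let $B=\{j:\ell'_{\omega'_j}(\phi)=0\}$, and write $n_{ij}=n_{(\omega_i,\omega'_j)}$. By property 2, the form
$$\prod_i\prod_{j\in B}\ell_{\omega_i}^{\,n_{ij}}\ \cdot\ \prod_i\prod_{j\notin B}(\ell'_{\omega'_j})^{n_{ij}}$$
is a linear function of $u$. By (4.3), $\sum_{j\in B}n_{ij}\le\gamma n\bar w(\omega_i)/(2N)$, so the first factor divides $h_1$. Call the second factor $D_B$. It is nonzero at $\phi$, and
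$$fD_B=h_1\cdot(\text{a form})\cdot(\text{a linear function of }u).$$
Only finitely many sets $B$ occur. Stacking these identities proves (iii). ∎

### 4.5 Proof of Lemma 4.5

We work on the sphere. Define
$$U=(\psi\otimes u)^{\otimes M},\quad V=(f\,\psi^{\otimes(k+1)})^{\otimes M},\quad A=(xa)^M,\quad B=(x^{k+1}f)^M.$$
Then $A$ and $B$ are the components of $U$ and $V$ along the unit vectors $U(\psi_0)$ and $V(\psi_0)$. Let $U^\perp$ and $V^\perp$ be the orthogonal parts. Set $F=(A-(1-\tau)B)/\sqrt\tau$. Expanding $|F|^2$ gives
$$\Delta\triangleq|U|^2-(1-\tau)|V|^2-|F|^2=|U^\perp|^2-(1-\tau)|V^\perp|^2-\frac{1-\tau}\tau|A-B|^2.\tag{4.5}$$
We will find polynomial maps $\zeta$ and $J$ with $|\zeta|^2\Delta=|J|^2$.

**Step 1: positivity.** By (i), both $|xa|$ and $|x^{k+1}f|$ are at most $|x||u|$. Also $|xa-x^{k+1}f|=O(|z|^3)|u|$, by (ii) near $\psi_0$ and trivially elsewhere. Put $t=M|z|^2$. Since $|x|^{M-1}\le e^{-t/4}$ for $M\ge2$,
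$$|A-B|\le O(M|z|^3)\,e^{-t/4}|U|\le O(M^{-1/2})(1-e^{-t})|U|,$$
with constants independent of $M$. We also have
$$|U^\perp|^2\ge(1-e^{-t})|U|^2,\qquad|V^\perp|^2\le|U^\perp|^2+2|U||A-B|,\qquad|A-B|\le2|U|.$$
Substituting in (4.5), for large $M$ we obtain
$$\Delta\ge\frac\tau2\big(1-e^{-M|z|^2}\big)|u|^{2M}.\tag{4.6}$$
Thus $\Delta>0$ except where $z=0$ or $u=0$.

**Step 2: the zero at $z=0$.** The maps $U^\perp$, $V^\perp$ and $A-B$ vanish at $z=0$, so each is a polynomial matrix times $z$. By (4.5), $\Delta=z^\dagger Q_1z$ for a Hermitian matrix $Q_1$ of polynomials in $\psi,\bar\psi$. Letting $z\to0$ in (4.6) shows that $Q_1\succ0$ wherever $z=0$.

**Step 3: the zeros of $u$.** By (iii), $f=c^\dagger u$, where $c=C^\dagger D/|D|^2$ vanishes on $Z=\{u=0\}$. Put $v=u^{\otimes M}$. Then $|U|=|v|$ and $|V|=|(c^{\otimes M})^\dagger v|$. Moreover $F=e^\dagger v$, where
$$e=\tau^{-1/2}\big(\bar x^M\,u(\psi_0)^{\otimes M}-(1-\tau)\,\bar x^{(k+1)M}c^{\otimes M}\big).$$
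Hence $\Delta=v^\dagger Q_2v$, with $Q_2=I-(1-\tau)(cc^\dagger)^{\otimes M}-ee^\dagger$.

On $Z$ we have $Q_2\succeq(1-|x|^{2M}/\tau)I$. This is positive definite for large $M$, because $Z$ is compact and $|x|<1$ on $Z$. Fix such an $M$. Note that $|D|^{4M}Q_2$ is polynomial in $\psi,\bar\psi$.

**Step 4: a sum of squares.** Let $y=z\otimes v$, and define
$$\nu=|v|^4+|z|^4|D|^{4M},\qquad Q=|v|^2\,Q_1\otimes I+|z|^2|D|^{4M}\,I\otimes Q_2.$$
The vectors $z$ and $v$ have no common zero, so $\nu>0$. We have $\nu\Delta=y^\dagger Qy$. By Steps 1–3, $Q\succ0$ wherever $y=0$, and $y^\dagger Qy>0$ wherever $y\ne0$.

At each point, therefore, $Q_\lambda=Q+\lambda(|y|^2I-yy^\dagger)$ is positive definite for large $\lambda$. Where $y\ne0$, this is Finsler's lemma and follows by taking a Schur complement. The condition is open in $\psi$ and monotone in $\lambda$, so by compactness one $\lambda$ works on the whole sphere. We still have $y^\dagger Q_\lambda y=\nu\Delta$, and averaging $Q_\lambda$ over the phase of $\psi$ preserves both properties.

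Lemma 2.2 now gives $Q_\lambda=G^\dagger G$ and $\nu=|\zeta|^2$ on the sphere. Put $J=Gy$. Tensor $\zeta$ or $J$ with a power of $\psi$ so that $\zeta\otimes U$ and $J$ have the same degree. Then, on all of $\mathbb C^d$,
$$|\zeta\otimes U|^2=(1-\tau)|\zeta\otimes V|^2+|F\zeta|^2+|J|^2.$$
By Lemma 2.1, an isometry takes $\zeta\otimes U$ to $\sqrt{1-\tau}\,(\zeta\otimes V)\oplus F\zeta\oplus J$. Measuring which summand is occupied gives the three outcomes. At $\psi_0$ we have $|U|=|V|=1$ and $|F|^2=\tau$, which gives the stated probabilities. ∎

## 5 Lower bounds

Once the coins are fixed, the non-aborting branch has Kraus operators $A=L(K_1\otimes\dots\otimes K_m)$, where each $K_i$ is a $q\times d$ matrix.

A protocol that is exact for rank $r$ is, by continuity, exact for all smaller ranks. Hence
$$A(S^{\otimes m})\subseteq S^{\otimes k}\qquad\text{whenever }\dim S\le r.\tag{5.1}$$
For each subspace $S$, this holds for almost every value of the coins. Using a countable dense family of subspaces, we see that almost surely it holds for all $S$ at once. When treating exact protocols, we fix such a value of the coins.

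### 5.1 The rank threshold and the first copy

By discarding outputs, we may assume $k=1$.

*Proof of Theorem 1.2(a).* For a generic subspace $S$ of dimension $q$, we have $K_iS=\operatorname{ran}K_i$ for every $i$. By (5.1), $\operatorname{ran}A\subseteq S$. This holds for a dense set of $q$-dimensional subspaces. Since $q<d$, it follows that $A=0$. ∎

*Proof of Theorem 1.2(c).* Let $S$ be a generic subspace of dimension less than $r$, so that it contains none of the nonzero spaces $\ker K_i$. Regard $A$ as a multilinear map, and fix $s_1,\dots,s_m\in S$.

By (5.1), the linear map $y\mapsto A(s_1,\dots,s_{i-1},y,s_{i+1},\dots,s_m)$ preserves $S$ and every space $S+\mathbb Cy$. It therefore acts as a scalar on $\mathbb C^d/S$. It kills $\ker K_i$, so this scalar is zero.

For any matrix $H$, (5.1) gives $e^{-tH}A(e^{tH}s_1,\dots,e^{tH}s_m)\in S$. Differentiating at $t=0$ and using the previous paragraph yields $HA(s_1,\dots,s_m)\in S$. Since $H$ is arbitrary, $A$ vanishes on $S^{\otimes m}$. By continuity, this holds for every $S$ of dimension less than $r$.

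Finally, a rank-$r$ state with smallest nonzero eigenvalue $\lambda$ is within trace distance $\lambda$ of a state of rank $r-1$. So $p(\rho)\le m\lambda$. ∎

*Proof of the lower bound in Theorem 1.3.* Suppose $A\psi^{\otimes m}\ne0$. The subspace
$$Y=\{\phi:K_i\phi\in\mathbb CK_i\psi\text{ for all }i\}$$
has codimension at most $m(q-1)$. For $\phi\in Y$ near $\psi$, the vector $A\phi^{\otimes m}$ is a nonzero multiple of $A\psi^{\otimes m}$. Then (5.1) forces $\phi\propto\psi$. Thus $\dim Y=1$, and $m(q-1)\ge d-1$. ∎

### 5.2 The converse in Theorem 1.4

Suppose the output has squared fidelity at least $1-\delta_m$ with $\psi^{\otimes k}$ for every $\psi$, where $k=\lfloor\kappa m\rfloor$ and $0<\delta_m\to0$.

We may tell the central node which Kraus operators $\mathbf K=(K_1,\dots,K_m)$ occurred. Its input can then be taken to be $u(\psi)=\bigoplus_{\mathbf K}\bigotimes_iK_i\psi$, and its action to be an isometry $L$ that keeps a record of $\mathbf K$.

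Draw a Haar-random orthonormal pair $(\psi,\phi)$, and write $\|y\|^2=\mathbb E|y|^2$, averaged over this pair and the coins. Fix $\nu\in(0,1]$ and let $t=\sqrt{\nu/m}$. Let $\Pi$ project the output onto the orthogonal complement of $\psi^{\otimes k}$. Correctness on the state proportional to $\psi+t\phi$ gives
$$\|\Pi L\,u(\psi+t\phi)\|\ge\sqrt{1-e^{-\kappa\nu}}-o(1).\tag{5.2}$$
Write $K_i\phi=\xi_iK_i\psi+y_i$ with $y_i\perp K_i\psi$, and expand
$$u(\psi+t\phi)=u(\psi)+t\Big(\sum_i\xi_i\Big)u(\psi)+ty+y'.$$
Here $y$ collects the first-order terms containing some $y_i$, and $y'$ collects all higher-order terms. We have $\|\Pi Lu(\psi)\|^2\le\delta_m$ and $|y'|^2=(1+t^2)^m-1-mt^2\le\nu^2$. Two terms remain.

**The term $y$.** Its $m$ summands are orthogonal. For a nonzero Kraus operator $K$ of one node, let $H=K^\dagger K$. After averaging over $\phi$, its contribution to $|y|^2$ is
$$\frac1{d-1}\Big(\operatorname{tr}H-\frac{\langle\psi,H^2\psi\rangle}{\langle\psi,H\psi\rangle}\Big).$$
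Let $\lambda_1,\dots,\lambda_q$ be the $q$ largest eigenvalues of $H$; the others are zero. Let $x_j$ be the squared overlaps of $\psi$ with the corresponding eigenvectors. By Cauchy–Schwarz and symmetry,
$$\mathbb E\,\frac{\sum_{j\le q}\lambda_j^2x_j}{\sum_{j\le q}\lambda_jx_j}\ge\mathbb E\,\frac{\sum_{j\le q}\lambda_jx_j}{\sum_{j\le q}x_j}=\frac{\operatorname{tr}H}q.$$
Since $\sum_K\operatorname{tr}K^\dagger K=d$ at each node, $\|y\|^2\le m\,d(1-1/q)/(d-1)=mR^*$.

**The term with the $\xi_i$.** After applying $\Pi L$, its squared norm is $\frac\nu m\mathbb E[e\,|\sum_i\xi_i|^2]$. Here $\mathbf K$ is drawn with probability $\prod_i|K_i\psi|^2$, and $e\in[0,1]$ is the conditional error on input $\psi$, so $\mathbb Ee\le\delta_m$.

Given the pair and the coins, the $\xi_i$ are independent with mean $\langle\psi,\phi\rangle=0$. For any $b>0$,
$$\mathbb E\big[|\xi_i|^2\mathbf 1_{|\xi_i|>b}\big]\le\sum_K\|K\|_\infty^2\Pr\big[|K\psi|<\|K\|_\infty/b\big]\le d^2/b^2.$$
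The last step uses $\Pr[|\langle v,\psi\rangle|<1/b]\le d/b^2$ for a top singular vector $v$ of $K$.

Truncate each $\xi_i$ at $b$ and center both parts. The sum of the bounded parts has fourth moment $O(b^4m^2)$. By Cauchy–Schwarz,
$$\tfrac1m\,\mathbb E\Big[e\,\Big|\sum_i\xi_i\Big|^2\Big]=O\big(b^2\sqrt{\delta_m}+d^2/b^2\big).$$
This tends to zero for $b=\delta_m^{-1/8}$.

Combining the four estimates with (5.2) gives $\sqrt{1-e^{-\kappa\nu}}\le\sqrt{R^*\nu}+\nu$. Dividing by $\sqrt\nu$ and letting $\nu\to0$ proves $\kappa\le R^*$. ∎

### 5.3 The converse in Theorem 1.5

Let $\Phi_i$ be the channel of node $i$, including its label, and let $V_i$ be a Stinespring isometry for it. Let $\Pi_i$ project onto the support of $\Phi_i(\psi\psi^\dagger)$. Put $G_i=\Phi_i^*(I-\Pi_i)$, so that $0\preceq G_i\preceq I$. We claim that, for every unit $\phi\perp\psi$,
$$k\,p(\psi)\le\sum_i\langle\phi,G_i\phi\rangle.\tag{5.3}$$

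Dilate the central node's non-aborting branch to a contraction $L$. Exactness gives $L\bigotimes_iV_i\psi=\psi^{\otimes k}\otimes j(\psi)$, with $|j(\psi)|^2=p(\psi)$. Differentiate in the direction $\phi$, and project the output away from $\psi^{\otimes k}$. The right side then has squared norm $kp(\psi)$.

On the left, $L$ maps the entire support of the messages into vectors with output $\psi^{\otimes k}$. So the terms containing $\Pi_iV_i\phi$ disappear. Before $L$ is applied, the remaining terms are orthogonal, with squared norms $\langle\phi,G_i\phi\rangle$. This proves (5.3).

Now fix a node and a label, and let $\mathcal K$ be the span of the corresponding Kraus operators. For almost every $\psi$, the dimension $s=\dim\mathcal K\psi$ is maximal. At such a point, $K\in\mathcal K$ and $K\psi=0$ imply $K\phi\in\mathcal K\psi$ for every $\phi$. Otherwise $\dim\mathcal K(\psi+t\phi)$ would exceed $s$ for small $t\ne0$.

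After projecting away from $\mathcal K\psi$, the Kraus operators therefore span a space of dimension at most $s$, and each has rank at most $q-s$. The label thus contributes rank at most $s(q-s)\le q^2/4$ to $G_i$. Hence $\operatorname{tr}G_i\le d_cq^2/4$.

Averaging (5.3) over $\phi$, $\psi$ and the coins gives
$$k\,\mathbb E_\psi\,p(\psi)\le m\min\Big\{1,\frac{d_cq^2}{4(d-1)}\Big\},$$
which completes the proof. ∎

**Remark 5.1.** If $q^2\le d$, the random partial trace used in [DSW26] has full-rank output on almost every pure state. Then $G_i=0$, and (5.3) shows that this channel permits no exact simulation at all. The protocol of Section 4.2 avoids this by discarding a system strictly smaller than the one it sends.
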